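# When to Give Up on a Prompt: The Efficiency Bound for Group Size Selection in LLM Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The best group size for group relative policy optimization (GRPO) depends on a small between-prompt variance $c_1$, which has to be estimated from a pilot study. We ask which feature of a policy determines how hard this is, and when a pilot should stop sampling a prompt. We determine the local asymptotic minimax excess gradient MSE, including its constant, over all sequential pilots and in every dimension. The constant is proportional to the mean absolute deviation of the squared norm of a Gaussian vector having the covariance of the gradient noise. It is attained by a jackknife rule that abandons a prompt, roughly, once the unbiased estimate of its contribution to $c_1$ turns negative. A finite-sample identity shows that this rule converts each prompt into a coin whose success probability is exactly affine in that contribution. The matching lower bound uses an explicit solution of a heat equation outside a growing ellipsoid.

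## 1 Introduction

GRPO (Shao et al., 2024) trains a language model to reason by comparing several completions of the same prompt. Its gradient is a U-statistic (Zhou et al., 2026), and at a fixed sampling budget the mean squared error (MSE) of this gradient is smallest at the group size $G^*=1+\sqrt{c_3/c_1}$. Here $c_1$ measures how much the gradient varies between prompts, and $c_3$ measures noise within a prompt. Related variance components govern the critical batch size (Bansal et al., 2026).

Gong et al. (2026) estimate $G^*$ from a pilot with equally many completions per prompt. They observe that $c_1$ can be hundreds of times smaller than $c_3$. Its unbiased estimate can then be negative, and they protect against this with a pessimistic adjustment. Their theory compares three estimators on this design. It does not say how much of the resulting error is forced by the policy itself.

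This paper identifies that part. For a covariance matrix $\Sigma$ and a standard normal vector $\mathsf N$, define
$$
\kappa(\Sigma)=\mathbb E\big(\mathsf N^\top\Sigma\,\mathsf N-\operatorname{tr}\Sigma\big)_+=\tfrac12\,\mathbb E\big|\mathsf N^\top\Sigma\,\mathsf N-\operatorname{tr}\Sigma\big|. \tag{1}
$$
Let $\Sigma(X)$ be the covariance of a one-completion gradient at prompt $X$, after the best linear baseline has been subtracted. We show that the local asymptotic minimax excess MSE of a pilot with $n$ completions is
$$
\mathbb E\,\kappa\{\Sigma(X)\}\cdot\frac{\sqrt{c_3}\,\log(1/c_1)}{4n\sqrt{c_1}}. \tag{2}
$$
The result has three parts.

1. **A stopping rule** (Theorem 1). A jackknife ratio decides whether to draw another completion. The probability that a prompt survives is exactly the positive part of a slightly shifted U-statistic.
2. **An estimator** (Theorem 2). Counting the survivors attains (2) without knowledge of $c_1$, $c_3$ or $\Sigma$. The bound is uniform in the dimension. It improves on the rates of Gong et al. by a polynomial factor.
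3. **A lower bound** (Theorem 3). No pilot improves the constant in (2) uniformly near any finite problem with $c_1=0$, even if it interleaves and revisits prompts.

Negative estimates, which destabilise the plug-in estimator, therefore tell an efficient pilot when to move on.

Several earlier lines of work are close to ours. Sun et al. (2011) optimise a common number of replicates for estimating the variance of a conditional expectation. Jamieson et al. (2016), Lee and Valiant (2021) and Wang et al. (2022) show the benefit of abandoning uninformative coins or arms early. Lee and Valiant also reduce an interleaved experiment to single streams. Nguyen (2026) proves lower bounds for nested expectations by combining perturbations on many scales with a potential function, and credits preprints of Dewasurendra for the multiscale alternatives. We borrow both of these strategies. These adaptive results concern scalar observations and are tight up to constant or logarithmic factors.

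Our stopping rule adapts the envelope construction of Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011) to U-statistics of random vectors. Our potential is related to the ellipsoidal similarity solutions of Ham (1959), and in one dimension its boundary is the critical square-root boundary of Breiman (1967) and Shepp (1967). To our knowledge, the bound (2) and the optimality of the stopping rule are new.

## 2 Background and Problem Setup

### 2.1 The Scaling Law and the Excess MSE

A completion of a prompt $X$ yields a policy score $S\in\mathbb R^d$ and a reward $Z$. A *problem* $P$ is a law of $(X,S,Z)$ with
$$
\|S\|\le1,\qquad |Z|\le1,\qquad \mathbb E(S\mid X)=0.
$$
The two bounds fix the scale. Every such law comes from a policy: tilt the conditional law by $e^{\theta^\top S}$ and evaluate at $\theta=0$.

Write $\mathbf g(x)=\mathbb E(SZ\mid X=x)$ and $\mathbf g=\mathbb E\,\mathbf g(X)$, and let
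$$
c_1=\mathbb E\|\mathbf g(X)-\mathbf g\|^2,\qquad c_3=\mathbb E\big[\mathbb E(\|S\|^2\mid X)\operatorname{Var}(Z\mid X)\big]+\mathbb E\|\mathbf g(X)\|^2 .
$$
By Lemma 1 of Gong et al. (2026), the leave-one-out gradient computed from $N$ completions in groups of size $G$ has MSE $N^{-1}\{c_1G+c_2+c_3/(G-1)\}$, where $c_2$ does not depend on $G$. Their normalised excess MSE of a selected group size $\widehat G\ge2$ can therefore be written as
$$
\mathcal R(\widehat G)=\sqrt{c_1c_3}\;\mathbb E\big(e^{\Delta}+e^{-\Delta}-2\big),\qquad \Delta=\log\frac{\widehat G-1}{G^*-1}. \tag{3}
$$
As in their main theorems, $\widehat G$ is real-valued. We abbreviate
$$
\delta_n(c)=\frac{\log(1/c)}{4n\sqrt c}.
$$

A *pilot* draws at most $n$ completions, one at a time. Each belongs either to a fresh independent prompt or to a prompt already drawn. The pilot observes the pairs $(S,Z)$. Its choices and its output $\widehat G$ may depend on all earlier observations and on independent randomness.

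### 2.2 Baselines and the Noise Functional

Because the score has conditional mean zero, $SZ-BS$ is unbiased for $\mathbf g(x)$ for every $d\times d$ matrix $B$. This is the control variate view of a baseline (Greensmith et al., 2004). Put
$$
\Sigma_B(x)=\operatorname{Cov}(SZ-BS\mid X=x).
$$
The value baseline is $B=\mathbb E(Z\mid X=x)I$, for which $\mathbb E\operatorname{tr}\Sigma_B(X)=c_2$. Let $\Sigma(x)$ denote $\Sigma_B(x)$ when $B$ is a least-squares coefficient of $SZ$ on $S$ given $X=x$, and let $\kappa(P)=\mathbb E\,\kappa\{\Sigma(X)\}$.

**Lemma 1 (The noise functional).** *For covariance matrices of any dimension,*
$$
|\kappa(\Sigma)-\kappa(\Sigma')|\le\frac{\|\Sigma-\Sigma'\|_F}{\sqrt2},\qquad \frac{\|\Sigma\|_F}{\sqrt{30}}\le\kappa(\Sigma)\le\frac{\|\Sigma\|_F}{\sqrt2}.
$$

All proofs are in the Appendix.

## 3 The Jackknife Stopping Rule

### 3.1 From a U-Statistic to a Coin

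Consider first a single prompt. Let $W_1,W_2,\dots$ be i.i.d. vectors with $\|W_i\|\le1$, mean $\mu$ and covariance $\Sigma$. Fix an integer *horizon* $m\ge2$. For $t\ge2$, define
$$
U_t=\frac1{t(t-1)}\sum_{1\le i\ne j\le t}W_i^\top W_j,\qquad p_t=\frac{\{1+(m-1)U_t\}_+}{m}.
$$
Thus $U_t$ is unbiased for $\|\mu\|^2$, and $p_t\in[0,1]$.

Set $\bar p_2=1$. For $t\ge3$, let $\bar p_t$ be the average of the $t$ values of $p_{t-1}$ obtained by deleting one of $W_1,\dots,W_t$. Since $U_t$ is the average of its leave-one-out versions, convexity gives $p_t\le\bar p_t$.

**The rule.** At stage $t=2,\dots,m$, having drawn $W_1,\dots,W_t$, let the prompt survive with probability $p_t/\bar p_t$, where $0/0=0$. Otherwise stop. *Accept* the prompt if it survives stage $m$.

The rule stops surely if $U_t\le-1/(m-1)$. After the first stage, it continues surely if every leave-one-out statistic exceeds this threshold.

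**Theorem 1 (Exact law and cost of the rule).** *Let $\tau$ be the number of vectors drawn.*

*(a) Given the unordered sample $\{W_1,\dots,W_t\}$, the probability of surviving through stage $t$ is $p_t$.*

*(b) The acceptance probability is exactly $\|\mu\|^2+(1-\|\mu\|^2)/m$.*

*(c) For an absolute constant $C$, we have $\mathbb E\tau\le\kappa(\Sigma)\log m+2m\|\mu\|^2+C$.*

Part (b) involves no approximation and no feature of the noise. Part (c) shows that a prompt with $\|\mu\|^2\lesssim1/m$ costs only logarithmically many draws on average.

### 3.2 From Coins to Group Size Selection

For large $n$, put
$$
L=\log n,\qquad K=\log L,\qquad H=(K+2)^2,\qquad k=\lceil\sqrt L\rceil .
$$
Given a centre $\gamma$ with $\|\gamma\|\le1$, a *trial with horizon $m$* proceeds as follows.

- Draw a prompt and $k$ completions. Let $\widehat\Sigma_B$ be the sample covariance of $SZ-BS$.
- Choose $\widehat B$ to minimise $\kappa(\widehat\Sigma_B)$ over $\|B\|_{\rm op}\le K$.
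- Run the rule on fresh completions of this prompt, with $W=(SZ-\widehat BS-\gamma)/\sqrt H$.

**Algorithm 1 (Group size selection by counting survivors).**

1. Draw $\lfloor n/L\rfloor$ prompts with three completions each. Let $\gamma$ be the average of $S_1Z_1$. Let $\widehat c_3$ be the average of $\frac12\|S_1\|^2(Z_2-Z_3)^2+Z_1Z_2S_1^\top S_2$.
2. Run trials with horizon $m_0=\lceil n/L^4\rceil$ until $r=\lceil L^2\rceil$ are accepted, using at most $n/L$ completions. If this takes $b_0$ trials, set $m=\lceil\sqrt L\,b_0/r\rceil$.
3. Run trials with horizon $m$, starting a new one whenever at least $k+m$ completions remain. If $A$ of these $b$ trials are accepted, set $\widehat c_1=H(mA/b-1)/(m-1)$.
4. Return $1+\sqrt{\widehat c_3/\widehat c_1}$, projected onto $[2,n]$. Return $2$ if a step could not be completed or an estimate is not positive.

**Assumption 1 (Asymptotic regime).** For a fixed $\alpha\in(0,1/2)$, we have $n^{-1+\alpha}\le c_1\le n^{-\alpha}$, and $c_3$ is bounded away from zero.

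**Theorem 2 (Excess MSE of Algorithm 1).** *Let $\kappa_K(P)=\mathbb E\min_{\|B\|_{\rm op}\le K}\kappa\{\Sigma_B(X)\}$. Uniformly over all dimensions and all problems satisfying Assumption 1,*
$$
\mathcal R(\widehat G)\le\{\kappa_K(P)+o(1)\}\sqrt{c_3}\;\delta_n(c_1).
$$

We make three comments.

1. **Comparison with equal groups.** Under the assumptions of Gong et al. (2026), a pilot with $g$ completions per prompt estimates $c_1$ with variance of order $(c_1g+g^{-1})/n$. By their Theorem 3, the pessimistic estimator has excess MSE at least of order $\min\{(nc_1)^{-1},\sqrt{c_1}\}$. This holds even for the choice $g\asymp c_1^{-1/2}$ suggested in their discussion. Theorem 2 is smaller by a polynomial factor throughout Assumption 1.
2. **Exact pessimism.** If the number of trials is fixed in advance, the number accepted is binomial given $\gamma$ and $m$. Its success probability is a known increasing function of $c_1+\|\gamma-\mathbf g\|^2$. An exact binomial upper limit therefore gives a finite-sample upper confidence bound for $c_1$.
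3. **Scalar baselines.** The proof is unchanged if $B$ is restricted to multiples of $I$, both in the trials and in $\kappa_K$. This restriction loses nothing when $\mathbb E[SS^\top\{Z-\mathbb E(Z\mid X)\}\mid X]=0$, since the value baseline is then a least-squares coefficient.

## 4 The Efficiency Bound

A problem with small $c_1$ has prompts whose gradients nearly agree. We therefore localise at a problem whose gradients agree exactly.

**Assumption 2 (The centre).** Under $P_0$, the triple $(X,S,Z)$ takes finitely many values, $c_1(P_0)=0$ and $\kappa(P_0)>0$.

The prompts of $P_0$ may differ in difficulty and in noise. The assumption implies $c_3(P_0)>0$, since otherwise every prompt would have a zero score or a constant reward, and $\kappa(P_0)$ would vanish.

Let $\mathcal N(c,\varepsilon)$ be the set of problems with the following properties.

- Every prompt has a *type* $x$, distributed as the prompt of $P_0$.
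- Given a prompt of type $x$, the law of $(S,Z)$ has density in $[1-\varepsilon,1+\varepsilon]$ with respect to $P_0(\cdot\mid x)$.
- The between-prompt variance satisfies $c\le c_1\le(1+\varepsilon)c$.

**Theorem 3 (Local asymptotic minimax excess MSE).** *Suppose Assumption 2 holds, and let $n^{-1+\alpha}\le c\le n^{-\alpha}$ for a fixed $\alpha\in(0,1/2)$.*

*(a) For every $\varepsilon\in(0,1)$ and every sequence of pilots,*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal N(c,\varepsilon)}\frac{\mathcal R(\widehat G)}{\delta_n(c)}\ \ge\ \kappa(P_0)\sqrt{c_3(P_0)}.
$$
*This holds even if the pilots know $P_0$, $c$, $\varepsilon$ and the type of each prompt.*

*(b) Algorithm 1, which uses none of this information, satisfies*
$$
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal N(c,\varepsilon)}\frac{\mathcal R(\widehat G)}{\delta_n(c)}\ =\ \kappa(P_0)\sqrt{c_3(P_0)}.
$$

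The theorem explains each factor in (2).

1. **The noise enters through its spectrum.** If $\Sigma$ has rank one, then $\kappa(\Sigma)=\sqrt{2/(\pi e)}\,\operatorname{tr}\Sigma$. If it has $q$ equal nonzero eigenvalues, then $\kappa(\Sigma)\sim\operatorname{tr}\Sigma/\sqrt{\pi q}$ as $q\to\infty$.
2. **Dimension does not cancel.** Gong et al. (2026) fix the dimension, reasoning that common dimension-dependent factors cancel in $c_3/c_1$. By Lemma 1, however, $\kappa(\Sigma)\asymp\operatorname{tr}\Sigma/\sqrt{r_{\rm eff}}$, where $r_{\rm eff}=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. At fixed $c_1$, $c_3$ and total noise, the best attainable risk falls like $r_{\rm eff}^{-1/2}$.
3. **The logarithm counts scales.** The same $c_1$ can arise from a few very different prompts or from many slightly different ones. The least favourable problems spread $c_1$ evenly over about $\log(1/c_1)$ such scales.

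## 5 Discussion

We have determined the efficiency bound for selecting the GRPO group size and a stopping rule that attains it. Several limitations remain.

1. The result is asymptotic, and we report no experiments. Our bound on the remainder in Theorem 2 decays only like a power of $1/\log n$. Its effect at practical budgets is unknown.
2. Algorithm 1 generates completions sequentially, and its matrix baseline is too large for a full language model. A batched version with scalar baselines is the natural candidate for implementation.
3. The lower bound concerns pilots that learn from scores, rewards and finitely many prompt types. A model that predicts gradients from prompt text could do better. So could prior knowledge that all prompts contribute comparably to $c_1$.
4. The boundary $c_1\asymp(\log n)/n$ and the effect of rounding $\widehat G$ are not covered.

## Appendix A: Proofs of the main theorems

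The constant $C$ may change between occurrences. In Section A.4 it may depend on $P_0$ and $\alpha$. Before that section it never depends on the dimension.

### A.1 Proof of Lemma 1

The variable $Y_\Sigma=\mathsf N^\top\Sigma\,\mathsf N-\operatorname{tr}\Sigma$ is linear in the symmetric matrix $\Sigma$. It has mean zero and variance $2\|\Sigma\|_F^2$, which gives both upper bounds. Its fourth moment is $12\|\Sigma\|_F^4+48\operatorname{tr}\Sigma^4\le60\|\Sigma\|_F^4$. The lower bound follows from Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. ∎

### A.2 Proof of Theorem 1

**(a) Survival.** Given the ordered sample, the probability of surviving through stage $t$ is $q_t=\prod_{j=2}^t(p_j/\bar p_j)$. We show by induction that the average of $q_t$ over all orderings is $p_t$.

This is clear for $t=2$. For $t\ge3$, the factor $p_t/\bar p_t$ is symmetric. Average $q_{t-1}$ first over the orderings with a given last element, and then over that element. By the induction hypothesis the result is $\bar p_t$. The average of $q_t$ is therefore $p_t$. This also holds when $\bar p_t=0$, since then $p_t=0$.

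**(b) Acceptance.** We have $m(m-1)U_m=\|\sum_iW_i\|^2-\sum_i\|W_i\|^2\ge-m$. The positive part in $p_m$ is thus inactive, and $\mathbb Ep_m=\{1+(m-1)\|\mu\|^2\}/m$.

**(c) Cost.** By (a) and the inequality $p_t\le m^{-1}+(U_t)_+$,
$$
\mathbb E\tau=2+\sum_{t=2}^{m-1}\mathbb Ep_t\le3+\sum_{t=2}^{m-1}\mathbb E(U_t)_+ .
$$
Let $v=\operatorname{tr}\Sigma\le1$ and $Y_t=t^{-1/2}\sum_{i\le t}(W_i-\mu)$. Then
$$
U_t=\|\mu\|^2+\frac{2\mu^\top Y_t}{\sqrt t}+\frac{\|Y_t\|^2-v}{t-1}+\frac{v-t^{-1}\sum_{i\le t}\|W_i-\mu\|^2}{t-1}.
$$
The positive parts of the second and fourth terms have means at most $\|\mu\|/\sqrt t$ and $Ct^{-3/2}$. The third term is centred, so $\mathbb E(\|Y_t\|^2-v)_+=\mathbb E(v-\|Y_t\|^2)_+$.

Let $\chi$ be the positive part mollified at scale $\eta\le1$. The function $y\mapsto\chi(v-\|y\|^2)$ is within $\eta$ of $(v-\|y\|^2)_+$ and vanishes for $\|y\|^2>2$. Its third derivative therefore has operator norm at most $C\eta^{-2}$. Replacing the summands of $Y_t$ one at a time by Gaussian vectors with the same covariance changes its expectation by at most $C\eta^{-2}t^{-1/2}$. Taking $\eta=t^{-1/6}$ gives
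$$
\mathbb E(U_t)_+\le\|\mu\|^2+\frac{\|\mu\|}{\sqrt t}+\frac{\kappa(\Sigma)+Ct^{-1/6}}{t-1}.
$$
Sum over $t$, using $\kappa(\Sigma)\le1$ and $2\|\mu\|\sqrt m\le1+m\|\mu\|^2$. ∎

### A.3 Proof of Theorem 2

Write $\ell=\log(1/c_1)$, so that $\alpha L\le\ell\le L$. Call an event *overwhelming* if its complement has probability $O(n^{-j})$ for every $j$, uniformly over the problems considered. The excess loss never exceeds $n+2$, so such complements can be ignored.

We use Bernstein's inequality in the following form. A sum of independent variables in $[0,D]$ with total mean $\lambda$ deviates from $\lambda$ by at least $y$ with probability at most $2\exp[-y^2/\{2D(\lambda+y)\}]$.

**(i) Step 1.** The estimators $\gamma$ and $\widehat c_3$ are unbiased averages of bounded independent terms. By McDiarmid's inequality, the event
$$
\|\gamma-\mathbf g\|^2+(\widehat c_3-c_3)^2\le L^3/n \tag{A.1}
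$$
is overwhelming. Condition on such an outcome, and put
$$
c_\gamma=\mathbb E\|\mathbf g(X)-\gamma\|^2=c_1+\|\gamma-\mathbf g\|^2\sim c_1 .
$$

**(ii) One trial.** Let $\Gamma$ be the conditional covariance of $(SZ,S)$, and let $\widehat\Gamma$ be its estimate from $k$ completions. Then $\mathbb E\|\widehat\Gamma-\Gamma\|_F\le Ck^{-1/2}$. Since $\Sigma_B=(I,-B)\Gamma(I,-B)^\top$, every admissible $B$ satisfies $\|\widehat\Sigma_B-\Sigma_B\|_F\le H\|\widehat\Gamma-\Gamma\|_F$. Lemma 1 gives
$$
\mathbb E\,\kappa\{\Sigma_{\widehat B}(X)\}\le\kappa_K(P)+CHk^{-1/2}=\kappa_K(P)+o(1).
$$
Taking $B=0$ shows that $\kappa_K(P)\le1$.

Apply Theorem 1 given $(X,\widehat B)$, and average. The acceptance probability $p(m)$ and the mean cost $\bar\tau(m)$ of a trial satisfy
$$
p(m)=\frac{c_\gamma}H+\frac{1-c_\gamma/H}{m},\qquad H\bar\tau(m)\le\{\kappa_K(P)+o(1)\}\log m+2mc_\gamma+CHk. \tag{A.2}
$$

**(iii) Step 2.** By Assumption 1, $p(m_0)\sim c_1/H$. In an unlimited sequence of trials, the $r$th acceptance overwhelmingly occurs between trials $r/\{2p(m_0)\}$ and $2r/p(m_0)$.

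By (A.2), the first $\lceil2r/p(m_0)\rceil$ trials have total mean cost $O(L^3/c_1+L^2m_0)=O(n/L^2)$. Each costs at most $2n/L^4$, so their total is overwhelmingly below $n/L$. Hence, overwhelmingly, Step 2 is completed and $m\asymp H\sqrt L/c_1$.

Condition on such an outcome. Then $k+m\le n^{1-\alpha/2}$, $\log m\sim\ell$ and $mc_\gamma+Hk=o(\ell)$. Writing $p=p(m)$ and $\bar\tau=\bar\tau(m)$, we obtain
$$
Hp\sim c_1,\qquad H\bar\tau\le\{\kappa_K(P)+o(1)\}\ell . \tag{A.3}
$$

**(iv) Step 3.** Let $n'\sim n$ be the remaining budget, and put $\bar b=n'/\bar\tau$. The number $b$ of trials is a bounded stopping time, and their total cost is at most $n'$. Wald's two identities give
$$
\mathbb Eb\le\bar b,\qquad \mathbb E(A-pb)^2=p(1-p)\,\mathbb Eb\le p\bar b. \tag{A.4}
$$
Each trial costs at most $n^{1-\alpha/2}$, so Bernstein's inequality shows that $|b/\bar b-1|\le1/L$ overwhelmingly. By (A.3), $p\bar b\ge n^{\alpha/2}$ for large $n$. Bernstein's inequality and a union bound over these values of $b$ then show that $|A/b-p|\le p/L$ overwhelmingly. Let $E$ be the intersection of the two events.

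By (A.2), $\widehat c_1-c_\gamma=Hm(A/b-p)/(m-1)$. Hence $\widehat c_1\sim c_1$ uniformly on $E$. Moreover, (A.3) and (A.4) give
$$
\mathbb E\big[(\widehat c_1-c_\gamma)^2\mathbf 1_E\big]\le\{1+o(1)\}\frac{H^2p}{\bar b}\le\{\kappa_K(P)+o(1)\}\frac{c_1\ell}{n}.
$$

**(v) Step 4.** On $E$ the projection is inactive and $\Delta=o(1)$. By (A.1),
$$
|\Delta|\le\Big\{\frac12+o(1)\Big\}\frac{|\widehat c_1-c_\gamma|}{c_1}+O\Big(\frac{L^3}{nc_1}+\sqrt{\frac{L^3}{n}}\Big).
$$
The last term is $o\{(nc_1)^{-1/2}\}$ by Assumption 1. Thus $\mathbb E(\Delta^2\mathbf 1_E)\le\{\kappa_K(P)+o(1)\}\ell/(4nc_1)$. Since $e^\Delta+e^{-\Delta}-2\sim\Delta^2$, the theorem follows from (3). ∎

### A.4 Proof of Theorem 3

We first construct a potential (Lemma A.1). We then use it to bound the information in one stopped stream (Lemma A.2), and finally sum over the streams.

Let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$ be positive definite, and set $a_j=\operatorname{tr}\Sigma/\lambda_j\ge1$. Let $\varphi$ be the centred normal density with covariance $\Sigma/\operatorname{tr}\Sigma$. For $u\in\mathbb R^q\setminus\{0\}$, define
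$$
\rho(u)=2\varphi(u/\|u\|)\,\|u\|^{-q-2}.
$$
For $y\in\mathbb R^q$ and $t>0$, define
$$
Q_s(y,t)=\sum_{j}\frac{y_j^2}{a_j+s}-t,\qquad w(s)=e^{s/2}\prod_j(1+s/a_j)^{-1/2},
$$
$$
\Psi(y,t)=\frac12\int_0^\infty\{Q_s(y,t)\}_+\,w(s)\,ds .
$$
The function $\Psi$ is nonnegative and nonincreasing in $t$, and it vanishes when $Q_0\le0$. It satisfies $\Psi(y,t)=t\psi(y/\sqrt t)$, where $\psi=\Psi(\cdot,1)$. The set $\{Q_0\le0\}=\{y^\top\Sigma y\le t\operatorname{tr}\Sigma\}$ is the Gaussian counterpart of $\{U_t\le0\}$.

**Lemma A.1 (The ellipsoidal potential).**

*(a) For $0<u_0<u_1$,*
$$
\int_{u_0\le\|u\|\le u_1}u^\top\Sigma u\,\rho(u)\,du=2\kappa(\Sigma)\log(u_1/u_0).
$$

*(b) On $\Omega=\{Q_{-1/2}>0\}$ there is a smooth function $\widetilde\Psi\ge\Psi$, with the same scaling, which equals $\Psi$ on $\{Q_0\ge0\}$ and satisfies*
$$
\partial_t\widetilde\Psi+\tfrac12\operatorname{tr}\nabla^2\widetilde\Psi=1 .
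$$
*The derivatives of $\widetilde\Psi(z,1)$ of order at most three are bounded by $C(1+\|z\|)^Ce^{\|z\|^2/2}$.*

*(c) As $\|z\|\to\infty$, uniformly in the direction of $z$,*
$$
\psi(z)\ \sim\ (2\pi)^{q/2}e^{\|z\|^2/2}\rho(z)\ \sim\ \int_{\|u\|\ge1}e^{u^\top z-\|u\|^2/2}\rho(u)\,du .
$$

*Proof.* **(a)** In polar coordinates the integral equals $2\log(u_1/u_0)\int_{\|e\|=1}e^\top\Sigma e\,\varphi(e)\,de$. The field $\Sigma y\,\varphi(y)$ has divergence $\operatorname{tr}\Sigma\,(1-\|y\|^2)\varphi(y)$. By the divergence theorem, the surface integral is $\operatorname{tr}\Sigma\int(1-\|y\|^2)_+\varphi(y)\,dy$. This equals $\kappa(\Sigma)$ by (1).

**(b)** On $\Omega$, the equation $Q_s=0$ has a unique root $s^*>-1/2$, which is smooth in $(y,t)$. Put
$$
\widetilde\Psi=\frac12\int_0^{s^*}Q_s\,w(s)\,ds .
$$
If $s^*\ge0$, this is $\Psi$. If $s^*<0$, then $Q_s<0$ on $(s^*,0)$, so $\widetilde\Psi\ge0=\Psi$.

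Let $\mathcal L=\partial_t+\frac12\operatorname{tr}\nabla^2$. Direct calculation gives
$$
\mathcal LQ_s=-2w'(s)/w(s),\qquad \partial_sQ_s=-\|\nabla Q_s\|^2/4 .
$$
The second identity and implicit differentiation give $\nabla Q_s\cdot\nabla s^*=4$ at $s=s^*$. First derivatives of $\widetilde\Psi$ have no boundary term, because $Q_{s^*}=0$. Therefore
$$
\mathcal L\widetilde\Psi=-\int_0^{s^*}w'(s)\,ds+\frac14\,w(s^*)\cdot4=w(0)=1 .
$$
At $(z,1)$ we have $s^*\le\|z\|^2$, $a_j+s^*\ge1/2$, and $|\partial_sQ_s|\ge(\max_ja_j+\|z\|^2)^{-1}$ at $s=s^*$. The derivatives of $s^*$ thus grow at most polynomially. Those of $w$ are at most $Ce^{s/2}$, which proves the derivative bound.

**(c)** Let $e=z/\|z\|$ and $\pi_j=z_j^2/(a_j+s^*)$, so that $\sum_j\pi_j=1$. Then
$$
s^*=\|z\|^2-\sum_ja_j\pi_j=\|z\|^2-\sum_ja_je_j^2+o(1),
$$
and hence
$$
w(s^*)/s^*\sim(2\pi)^{q/2}\varphi(e)\,\|z\|^{-q-2}\exp(\|z\|^2/2).
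$$
For $0\le v\le s^*$ we have $Q_{s^*-v}(z,1)=v\sum_j\pi_j/(a_j+s^*-v)$ and $(a_j+s^*)/(a_j+s^*-v)\le1+v$. Dominated convergence gives
$$
\frac{s^*\psi(z)}{w(s^*)}\longrightarrow\frac12\int_0^\infty v\exp(-v/2)\,dv=2 .
$$
This proves the first equivalence.

The integral in (c) equals $(2\pi)^{q/2}\exp(\|z\|^2/2)\,\mathbb E[\rho(z+\mathsf N)\mathbf 1\{\|z+\mathsf N\|\ge1\}]$. On this event the ratio $\rho(z+\mathsf N)/\rho(z)$ is at most $C(1+\|\mathsf N\|)^{q+2}$, and it tends to one. Dominated convergence proves the second equivalence. ∎

Now let $c$ be as in Theorem 3, and set
$$
\ell=\log(1/c),\qquad t_0=e^{\sqrt\ell},\qquad u_0=t_0\sqrt c,\qquad u_1=1/t_0,\qquad t_1=u_0^{-2}.
$$
Let $\nu$ be the measure with density $\rho$ on $\{u_0\le\|u\|\le u_1\}$. It is symmetric, its mass satisfies $|\nu|\le Ct_1$, and $\int\|u\|^2d\nu\le C\ell$.

Let $\xi_1,\xi_2,\dots$ be i.i.d. with a fixed bounded law, mean zero and identity covariance. We work in any filtration to which they are adapted and in which each $\xi_t$ is independent of the past. Define
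$$
\Lambda_t(u)=\prod_{j\le t}(1+u^\top\xi_j),\qquad M_t=\int\{\Lambda_t(u)-1\}\,\nu(du),\qquad F(v)=\frac{\beta v^2}{1+\beta v}.
$$
For large $n$, the process $M_t$ is a martingale with $M_t\ge-|\nu|$.

**Lemma A.2 (Information in a stopped stream).** *Uniformly over $0<\beta\le c$ and stopping times $\tau\le n$,*
$$
\mathbb EF(M_\tau)\le\{1+o(1)\}\,\mathbb E\tau+o(1).
$$

*Proof.* Write
$$
y_t=\sum_{j\le t}\xi_j,\qquad D_t=\sum_{j\le t}(\xi_j\xi_j^\top-I),\qquad T=t+t_0,\qquad \Psi_t=\Psi(y_t,T).
$$
Let $\sigma$ be the first $t$ with $\|y_t\|+\|D_t\|_{\rm op}\ge\ell\sqrt T$. For $t\le\sigma$, this sum is at most $2\ell\sqrt T$. Hoeffding's inequality, applied to each coordinate, gives $\Pr(\sigma\le n)\le Cne^{-\ell^2/C}$. This is smaller than every power of $1/n$.

**(i) Growth of the potential.** Consider any $(y,T)$ with $T\ge t_0/2$, $\|y\|\le2\ell\sqrt T$ and $Q_0(y,T)\ge0$. Then $Q_{-1/2}(y,T)\ge T/C$, so all points within a bounded distance lie in $\Omega$ for large $n$. Across these points, $\|y\|^2/T$ varies by $o(1)$.

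By Lemma A.1(c), $e^{\|z\|^2/2}\le C(1+\|z\|)^{q+2}\{1+\psi(z)\}$. By Lemma A.1(b) and scaling, the derivatives $\nabla^3\widetilde\Psi$, $\partial_t\nabla\widetilde\Psi$ and $\partial_t^2\widetilde\Psi$ are therefore at most $\ell^CT^{-1/2}\{1+\Psi(y,T)/T\}$ at these points. Using $\Psi\le\widetilde\Psi$, Taylor's theorem and $\mathcal L\widetilde\Psi=1$, we obtain
$$
\mathbb E\Psi(y+\xi,T+1)\le(1+\ell^CT^{-3/2})\,\Psi(y,T)+1+o(1). \tag{A.5}
$$

The same bound holds if $T\ge t_0$, $\|y\|\le\ell\sqrt T$ and $Q_0(y,T)<0$. To see this, let $T_*=\sum_jy_j^2/a_j<T$. If $T_*<T/2$, the left side of (A.5) vanishes for large $n$. Otherwise, use $\Psi(y+\xi,T+1)\le\Psi(y+\xi,T_*+1)$ and apply (A.5) at $(y,T_*)$, where $\Psi=0$.

Thus (A.5) applies at every $t<\sigma$. Since $\Psi_0=0$ and $\prod_{t\ge0}\{1+\ell^C(t+t_0)^{-3/2}\}=1+o(1)$, optional stopping gives
$$
\mathbb E\Psi_{\tau\wedge\sigma}\le\{1+o(1)\}\,\mathbb E\tau. \tag{A.6}
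$$

**(ii) Comparison with the likelihood ratio.** Fix $\eta>0$. We claim that, for large $n$ and all $t\le\sigma$,
$$
-R_t\le M_t\le(1+\eta)\Psi_t+R_t,\qquad R_t=C_\eta\,\ell^5\min(T,t_1). \tag{A.7}
$$
Put $T'=(1-3\ell t_0^{-1/2})T$. We have $\log(1+x)\le x-x^2/2+|x|^3$ and $\sum_{j\le t}(u^\top\xi_j)^2\ge\|u\|^2(T-t_0-2\ell\sqrt T)$. Hence, for $\|u\|\le u_1$,
$$
\Lambda_t(u)\le e^{1/t_0}\exp\big(u^\top y_t-T'\|u\|^2/2\big). \tag{A.8}
$$

Suppose first that $T>\ell^3t_1$. On the support of $\nu$ we have $\|u\|\sqrt T\ge\ell^{3/2}$, so $u^\top y_t\le T'\|u\|^2/2$ for large $n$. Then $0\le\Lambda_t\le2$ and $|M_t|\le|\nu|\le Ct_1$, which proves (A.7).

Suppose now that $T\le\ell^3t_1$. It suffices to prove (A.7) with $C_\eta\ell^2T$ in place of $R_t$. For the lower bound, note that
$$
\tfrac12\{\Lambda_t(u)+\Lambda_t(-u)\}\ge\prod_{j\le t}\{1-(u^\top\xi_j)^2\}^{1/2}\ge1-CT\|u\|^2 .
$$
Integrating gives $M_t\ge-C\ell T$.

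For the upper bound, let $z=y_t/\sqrt T$ and split the integral at $\|u\|=1/\sqrt{T'}$. On the inner part, use $\Lambda_t(u)\le e^{u^\top y_t}$, the symmetry of $\nu$, and $\cosh(u^\top y_t)-1\le T\|u\|^2e^{3\|z\|}$. By Lemma A.1(c), this part contributes at most
$$
C\ell Te^{3\|z\|}\le CT\big(\ell^2+e^{6\|z\|}\big)\le\frac\eta2\,T\psi(z)+C_\eta\ell^2T .
$$
On the outer part, use (A.8) and rescale $u$. With $z'=y_t/\sqrt{T'}$, this part contributes at most
$$
e^{1/t_0}\,T'\int_{\|u\|\ge1}e^{u^\top z'-\|u\|^2/2}\rho(u)\,du\le\Big(1+\frac\eta2\Big)T\psi(z)+C_\eta T .
$$
The last step uses Lemma A.1(c), together with the facts that $z'$ has the direction of $z$ and $0\le\|z'\|^2-\|z\|^2=O(\ell^3t_0^{-1/2})=o(1)$. This proves (A.7).

**(iii) Conclusion.** Since $\beta t_1\le t_0^{-2}$, we have $\beta|\nu|=o(1)$, $\beta R_t=o(1)$ and
$$
\beta R_t^2\le C_\eta\ell^{10}\,T/t_0^2=o(1)(t+1).
$$
The function $F$ is increasing and 1-Lipschitz on $[0,\infty)$, and $F(v)\le2\beta R_t^2$ for $|v|\le R_t$. Hence (A.7) gives
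$$
F(M_t)\le(1+\eta)\Psi_t+o(1)(t+1)\qquad(t\le\sigma).
$$
On $\{\sigma<\tau\}$ we use instead $F(M_\tau)\le M_\tau+2|\nu|$. Optional stopping and (A.7) give
$$
\mathbb E[F(M_\tau);\sigma<\tau]\le\mathbb E[M_\sigma+2|\nu|;\sigma<\tau]\le(1+\eta)\,\mathbb E[\Psi_\sigma;\sigma<\tau]+C_\eta\ell^5t_1\Pr(\sigma\le n).
$$
The last term is $o(1)$, because $t_1\le n$. Adding the two cases yields
$$
\mathbb EF(M_\tau)\le(1+\eta)\,\mathbb E\Psi_{\tau\wedge\sigma}+o(1)(\mathbb E\tau+1).
$$
Apply (A.6) and let $\eta\downarrow0$. ∎

**Proof of Theorem 3(a).**

**(i) The least favourable problems.** Under $P_0$, every type $x$ has the same gradient $\mathbf g_0$. Let $B(x)$ be a least-squares coefficient. In an orthonormal eigenbasis of the range of $\Sigma(x)$, write
$$
SZ-B(x)S-\mathbf g_0=\Sigma(x)^{1/2}\xi .
$$
Under $P_0(\cdot\mid x)$, the vector $\xi$ is bounded and centred, has identity covariance, and is uncorrelated with $S$. Let $\nu_x$ be the measure built above from $\Sigma(x)$, with $\nu_x=0$ if $\Sigma(x)=0$.

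Define a problem $P_\beta$ whose prompts are pairs $(x,u)$. Draw $x$ as under $P_0$. Draw $u$ from $\beta\nu_x$, putting the remaining probability $1-\beta|\nu_x|$ at zero. Given $(x,u)$, let $(S,Z)$ have density $1+u^\top\xi$ with respect to $P_0(\cdot\mid x)$.

The score still has conditional mean zero, and $\mathbf g(x,u)=\mathbf g_0+\Sigma(x)^{1/2}u$. By symmetry and Lemma A.1(a),
$$
c_1(P_\beta)=\beta\,\kappa(P_0)\,(\ell-4\sqrt\ell).
$$
Choose $\beta_0$ so that $c_1(P_{\beta_0})=c$, and let $\beta\in[\beta_0,(1+\varepsilon)\beta_0]$. For large $n$, we have $\beta\le c$ and $P_\beta\in\mathcal N(c,\varepsilon)$.

The quantity $c_3(P_\beta)$ is affine in $\beta$ with slope $O(t_1)$, and $\beta t_1\to0$. Hence $c_3(P_\beta)\to c_3(P_0)$. With $h=\log\beta$, the target $f(h)=\log(G^*-1)$ satisfies $f'(h)=-1/2+o(1)$ uniformly.

**(ii) The information in a pilot.** Generate $n$ prompts and their streams of completions in advance. Let $\tau_i$ be the number of completions read from stream $i$, so that $\sum_i\tau_i\le n$. The transcript, including the types and the pilot's random seed, has likelihood $\prod_i(1+\beta M^{(i)}_{\tau_i})$ relative to $P_0$. Its score for $h$ is
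$$
\sum_i\frac{\beta M^{(i)}_{\tau_i}}{1+\beta M^{(i)}_{\tau_i}} .
$$
As the pilot runs, each summand is a martingale under $P_\beta$. Only one summand changes at each step, so the summands are orthogonal.

Condition on the types, the seed and all streams other than $i$. Then $\tau_i$ is a stopping time for stream $i$, whose law is unchanged. Let $\mathbb E_0$ denote conditional expectation when this stream is drawn from $P_0$. Changing measure shows that the $i$th summand has conditional second moment $\beta\,\mathbb E_0F(M^{(i)}_{\tau_i})$. It also shows that the conditional mean of $\tau_i$ under $P_\beta$ is at least $(1-C\beta t_1)\,\mathbb E_0\tau_i$.

There are finitely many types, so Lemma A.2 applies uniformly. Averaging and summing over $i$ bounds the Fisher information:
$$
\mathcal I(h)\le\beta\Big[\{1+o(1)\}\sum_i\mathbb E_\beta\tau_i+o(n)\Big]\le\{1+o(1)\}\,n\beta .
$$

**(iii) The risk.** We use the van Trees inequality (Gill and Levit, 1995). For a smooth prior density that vanishes at the ends of its interval and has finite Fisher information $J$, every estimator $\widehat f$ satisfies
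$$
\mathbb E\{\widehat f-f(h)\}^2\ge\frac{\{\mathbb Ef'(h)\}^2}{\mathbb E\,\mathcal I(h)+J}.
$$
Its regularity conditions hold here: given the seed, the transcript takes finitely many values, with probabilities that are positive and smooth in $h$.

Take a prior of fixed shape on $[\log\beta_0,\log\beta_0+\log(1+\varepsilon)]$. Then $J$ is constant, whereas $n\beta_0\to\infty$. Apply the inequality to $\widehat f=\log(\widehat G-1)$. By (3) and $e^\Delta+e^{-\Delta}-2\ge\Delta^2$,
$$
\sup_{P\in\mathcal N(c,\varepsilon)}\mathcal R(\widehat G)\ge\{1-o(1)\}\frac{\sqrt{c\,c_3(P_0)}}{4(1+\varepsilon)n\beta_0}=\frac{1-o(1)}{1+\varepsilon}\,\kappa(P_0)\sqrt{c_3(P_0)}\;\delta_n(c).
$$
The sets $\mathcal N(c,\varepsilon)$ increase with $\varepsilon$. Applying this bound with arbitrarily small $\varepsilon$ removes the factor $1+\varepsilon$. ∎

**Proof of Theorem 3(b).** Let $P\in\mathcal N(c,\varepsilon)$. For a prompt $X$ of type $x$, use the matrix $B(x)$ of $P_0$, which is admissible for large $n$ because $K\to\infty$. The density bound gives
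$$
\|\Sigma_{B(x)}(X)-\Sigma(x)\|_F\le C\varepsilon,\qquad |c_3(P)-c_3(P_0)|\le C\varepsilon ,
$$
where $\Sigma(x)$ is computed under $P_0$. By Lemma 1, $\kappa_K(P)\le\kappa(P_0)+C\varepsilon$. For small $\varepsilon$ and large $n$, Assumption 1 holds with $\alpha/2$ in place of $\alpha$, and $\delta_n(c_1)\le\delta_n(c)$. Theorem 2 therefore bounds the limit superior by $\kappa(P_0)\sqrt{c_3(P_0)}+C\varepsilon$. Part (a) gives the reverse inequality. ∎
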